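# What a learned metric can do for memory-based reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-based reasoning (MBR) systems learn a table of differences for each attribute, add the differences, and let the nearest stored examples vote. We ask how much the best possible tables can achieve. For independent attributes we answer this question for every concept, up to a quasi-polynomial change in the number of examples.

Our main theorem shows that, whatever the tables, the expected vote of a bounded number of neighbors among $n$ stored examples depends essentially on polylogarithmically many (in $n$) attribute values of the query, taken from a fixed list. The bound does not involve the number of attributes or the sizes of their alphabets. From it we derive an explicit metric that competes with all additive metrics on all concepts. For linearly separable and monotone concepts, a thresholded form of the modified value difference metric (MVDM) already does so. Without the threshold, MVDM can remain at chance level until the memory is exponentially large, even on a linearly separable concept that one attribute almost determines.

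*Keywords:* Memory-based learning; Value difference metric; MBR transform; Metric learning; Nearest neighbor; Irrelevant attributes

## 1. Introduction

A system that reasons from memory must decide which past experiences resemble the present one. When experiences are described by symbols there is no given geometry, and resemblance has to be learned. The usual solution is to learn, for each attribute, how different any two of its values are, and to add these differences. The value difference metrics of Stanfill and Waltz [21] and of Cost and Salzberg [8] have this form. So do global feature weighting [23], and nearest-neighbor search after any numerical encoding of the individual attributes.

Kasif, Salzberg, Waltz, Rachlin and Aha [13] showed that MVDM amounts to an *MBR transform*, which replaces each value by the class probabilities it induces. They proved that MVDM represents more concepts than naive Bayes when the memory contains the entire domain. They identified learning a good metric as the central problem of the area, and asked how fast MVDM converges on other classes of concepts. Two questions lie behind this one. Which concepts can be learned from a memory of reasonable size, if the metric is chosen as well as possible? And does a value difference metric come close to that ideal?

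In this paper we answer both questions for independent attributes and votes of moderate size. The ideal metric may be designed with full knowledge of the concept, and it need not be symmetric or satisfy the triangle inequality. Nevertheless, it can do little more than notice a few salient values of the query and ignore the rest (Theorem 2). This determines its learning curve up to a quasi-polynomial change of sample size (Theorem 3), and it implies that simple value difference metrics are optimal in the same sense (Theorem 4).

Two examples delimit these results. MVDM must be modified for the guarantee to hold (Theorem 1). Also, no attribute weighting computed from MVDM's statistics can improve "quasi-polynomial" to "polynomial" (Theorem 5).

## 2. The framework

Our setting has five components.

(1) **Instances.** An instance $x=(x_1,\dots,x_d)$ has $d$ attributes, each with at most $N$ values. The attributes are independent, with arbitrary distributions $\mu_i$ of full support. This includes the uniform grids of [13]. We do not assume independence given the class, so the naive Bayes model will usually be wrong. The letters $X,Y,Y'$ denote independent random instances.

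(2) **Concepts.** Labels are $\pm1$ and may be noisy. A concept is a function $\eta$ with values in $[-1,1]$, where $\eta(x)$ is the expected label of $x$.

(3) **Metrics.** An *additive metric* is any function
$$\delta(x,y)=\sum_{i}\delta_i(x_i,y_i)$$
with real tables $\delta_i$. If each attribute is embedded separately in a vector space and the embeddings are concatenated, then ranking by an $\ell_p$ distance ($p<\infty$) or by inner product is of this form. The tables may depend on $\eta$ and the $\mu_i$, or on separate data, but they are fixed before the memory is drawn.

(4) **Classification.** The memory consists of $n$ independent labeled examples. A query receives the majority label of its $k$ nearest neighbors, where $k\le n$ is odd and ties in distance are broken at random. The probability of error is $\operatorname{err}(\delta,n,k)$.

(5) **Summaries.** A *summary* $S$ specifies a set $S_i$ of *salient* values for each attribute. The summary of $x$ keeps its salient values and replaces all the others by a blank. The *size* of $S$ is
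$$\sum_i\mu_i(S_i),$$
the expected number of values kept. We write $E_S$ for conditional expectation given the summary. The least error of a classifier that sees only the summary is $B(S)=(1-E|E_S\eta|)/2$. Finally, $B^*(K)$ is the minimum of $B(S)$ over summaries of size at most $K$.

Selecting $K$ attributes gives a summary of size $K$. Summaries are more general, since a long list of rare values also has small size.

The notation $A\lesssim A'$ means that $A\le CA'$ for an absolute constant $C$. We use the inequalities of Hoeffding and Bernstein, and the Efron–Stein inequality [5] in the following form: if $m$ is a function of independent variables and $m_i$ does not depend on the $i$th, then $\operatorname{Var}m\le\sum_iE(m-m_i)^2$.

We also use the orthogonal decomposition $g=\sum_J g_J$ of a function on a product space [17, Ch. 8]. Here $g_J$ depends only on the attributes in $J$ and has mean zero in each of them. If $\operatorname{Var}_i$ denotes variance over attribute $i$ alone, then
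$$\sum_iE\operatorname{Var}_i g=\sum_J|J|\,Eg_J^2. \tag{1}$$

## 3. Value difference metrics

Let $t_i(a)=E[\eta(X)\mid X_i=a]$. Up to an affine change, the MBR transform of [13] maps $x$ to $(t_1(x_1),\dots,t_d(x_d))$. For two classes, MVDM with exact statistics is
$$\delta_i(a,b)=|t_i(a)-t_i(b)|.$$

We consider two variants, each with a threshold $\tau>0$.

- **Thresholded MVDM.** Replace $t_i(a)$ by $E\eta$ whenever $|t_i(a)-E\eta|\le\tau$, and then apply MVDM. Thus all the values of an attribute that barely change the class probabilities become identical.

- **The contextual metric of order $D$.** Let
$$s_i(a)=E\Big[\ \Big|\sum_{J\ni i,\ |J|\le D}\eta_J(X)\Big|\ \ \Big|\ X_i=a\Big].$$
This measures the effect of $a$ in combination with up to $D-1$ other attributes. Replace every value with $s_i(a)\le\tau$ by a blank, and count mismatches.

The first variant uses only the statistics of naive Bayes. The second uses class probabilities given at most $D$ attributes.

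We call a concept *ordered* if, for every attribute $i$ and all its values $a,b$, the difference $\eta(a,z)-\eta(b,z)$ never changes sign as the other attributes $z$ vary. In that case
$$E|\eta(a,X_{-i})-\eta(b,X_{-i})|=|t_i(a)-t_i(b)|. \tag{2}$$
Ordered concepts are those that are monotone under some unknown ordering of each alphabet. They include all linearly separable concepts, all additive logistic models, and the planar concepts separated by a function in [13, Theorem 1].

## 4. MVDM and linearly separable concepts

MVDM gives weight zero to an irrelevant attribute, and in the limit it learns every linearly separable concept [13]. One might therefore expect rapid convergence when a linearly separable concept has one important attribute and many nearly irrelevant ones. This is false. The small weights can cooperate to retrieve the same kind of atypical example for nearly every query.

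**Theorem 1.** *Let $0<\varepsilon<1/2$. There is a linearly separable concept on independent binary attributes $x_0,\dots,x_d$ that agrees with $x_0$ except with probability $\varepsilon/2$, and for which MVDM has $\operatorname{err}(\delta,n,k)\ge1/2-\varepsilon$ whenever*
$$144/\varepsilon<\ln n\le10^{-10}d\qquad\text{and}\qquad k\le\sqrt n/4.$$

**Proof.** Let $x_0$ be a fair bit, and let each other attribute equal 1 with probability $p=10^{-5}$. Write $|x|=x_1+\dots+x_d$. Label $x$ positive when
$$x_0=1\quad\text{and}\quad |x|\ge pd-\sqrt{pd/\varepsilon}.$$
A large weight on $x_0$ makes this a single linear inequality. By Chebyshev's inequality the second condition fails with probability at most $\varepsilon$. In the stated range $pd>1/\varepsilon$, so MVDM gives $x_1,\dots,x_d$ a common positive weight.

Put $\ell=\ln n$, so that $\ell\le p^2d$. Fix a query with $|x|\le2pd$; this excludes probability at most $1/(pd)\le\varepsilon/10$. For a stored example $y$, count its ones among the positions $1,\dots,d$ where $x$ is 0, and separately where $x$ is 1. Let $U_0$ and $U_1$ be these counts minus their means. The number of mismatches on these positions is a constant plus $U_0-U_1$, while $|y|=pd+U_0+U_1$.

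We use the following lower bound on a binomial tail [14]. If $p\le1/2$, $s^2\ge3pm$ and $0<s\le pm/2$, then
$$P(\operatorname{Bin}(m,p)\le pm-s)\ge e^{-9s^2/(pm)}.$$
Take $s=\sqrt{pd\ell}/6$ and $m=d-|x|\ge d/2$. This gives $P(U_0\le-s)\ge n^{-1/2}$. By Chebyshev's inequality, except with probability $8/\sqrt n$, at least $\sqrt n/4$ stored examples have both $y_0=x_0$ and $U_0\le-s$.

The variance of $U_1$ is at most $2p^2d$. By Bernstein's inequality, except with probability $2n^{-2}$, every stored example has
$$|U_1|\le5p\sqrt{d\ell}\le s/10.$$

On these events each of the $k$ nearest neighbors has $U_0-U_1\le-0.9s$, and hence
$$U_0+U_1\le-0.7s<-\sqrt{pd/\varepsilon}.$$
All $k$ neighbors are therefore negative. The query is positive with probability at least $(1-\varepsilon)/2$, and the excluded events have total probability less than $\varepsilon/2$. □

For small $\varepsilon$ and large $d$, thresholded MVDM with $\tau=1/4$ uses only $x_0$ in this example. Its one-neighbor error is then at most $\varepsilon+2^{-n}$ for every $n$. The next section shows that thresholding works in general.

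## 5. Theoretical analysis

We first establish a limitation shared by all additive metrics. We then show that the metrics of Section 3 come close to this limit.

### 5.1. What a neighborhood can see

For $0<r\le1$, the *neighborhood of mass $r$* around $x$ consists of the closest fraction $r$ of the population. Formally, it is the function $\nu_{x,r}(y)\in[0,1]$ of mean $r$ that equals 1 when $\delta(x,y)$ is below some radius, equals 0 above that radius, and is constant at the radius. The average label in the neighborhood is
$$M_r\eta(x)=\frac1r\,E[\eta(Y)\nu_{x,r}(Y)].$$

The neighborhood itself may depend strongly on the whole query. The next theorem says that averages over it do not.

**Theorem 2.** *For every additive metric, every $\lambda\ge1$ and every $0<\varepsilon<1$, there is a summary $S$ of size $O(\lambda^6/\varepsilon^{14})$ such that*
$$E\,|M_r\eta-E_SM_r\eta|\le\varepsilon$$
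*for all concepts $\eta$ and all $r\in[e^{-\lambda},1]$. The implied constant is absolute.*

The proof splits the table entries into small and large ones. The small entries act as noise, however many there are. Only a few large entries are active for any one query, but which ones are active could depend on the query in a complicated way. The key step, Step 4, shows that the activity of a value can be bounded from that value alone.

**Proof.** It is enough to obtain error $O(\varepsilon)$ and then rescale $\varepsilon$. The case $r=1$ is trivial, so assume $r<1$. Put
$$L=\lambda^2/\varepsilon^6,\qquad \beta=\varepsilon^2/\sqrt\lambda .$$
Then $L\ge\lambda$ and $\beta\le1$.

If $0\le w\le e^\lambda$ and $Ew=1$, Jensen's inequality gives
$$\theta E[wZ]\le\lambda+\ln Ee^{\theta Z}\qquad(\theta>0). \tag{3}$$
Let $Z_i$ be independent with $|Z_i|\le4$. Inserting the standard bounds on moment generating functions in (3) yields three estimates.

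- (a) If the $Z_i$ are centered and have total variance at most $V$, then $E[w\sum Z_i]\lesssim\sqrt{\lambda V}+\lambda$.
- (b) If the $Z_i$ are nonnegative, then $E[w\sum Z_i]\lesssim\sum EZ_i+\lambda$.
- (c) If the $Z_i$ are centered and $\sum\alpha_i^2=1$, then $E[w\,|\sum\alpha_iZ_i|\,]\lesssim\sqrt\lambda$.

*Step 1: choosing the scale.* Define
$$v_i(a)=E\min\{(\delta_i(a,Y_i)-\delta_i(a,Y_i'))^2,1\},\qquad V(x)=\sum_iv_i(x_i).$$
We may assume that $EV(X)=L$. To arrange this, append more than $2L$ fair bits that $\eta$ ignores, with tables $\delta_i(a,b)=\iota b$. Take $\iota>0$ so small that these bits only break ties. This leaves $M_r\eta$ unchanged, and the new bits can be deleted from the final summary. Now multiply $\delta$ by a positive number. As this number grows, $EV(X)$ passes continuously from 0 to a value above $L$.

Adding a constant to a row $\delta_i(a,\cdot)$ changes no neighborhood, so we may also assume that $W=\delta_i(a,Y_i)$ has median 0. Given $W$, an independent copy $W'$ satisfies $|W-W'|\ge|W|$ with probability at least $1/2$. Hence $E\min\{W^2,1\}\le2v_i(a)$.

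Let $H_i(a)=\{b:|\delta_i(a,b)|>1\}$ be the set of large entries, and let $p_i(a)=\mu_i(H_i(a))$. Let $u_{i,a}$ be $W1_{\{|W|\le1\}}$ minus its mean. Then
$$p_i(a)\le2v_i(a),\qquad |u_{i,a}|\le2,\qquad Eu_{i,a}=0,\qquad Eu_{i,a}^2\le2v_i(a), \tag{4}$$
and $\delta_i(a,\cdot)-u_{i,a}$ is constant outside $H_i(a)$.

*Step 2: smoothing the boundary.* For any real function $T$ of $y$, let
$$\varphi[T]=\frac1{1+e^{\beta(T-t)}},$$
where $t$ is chosen so that $E\varphi[T]=r$. Fix $x$, and put
$$T=\delta(x,\cdot),\qquad\varphi=\varphi[T],\qquad\psi=\varphi(1-\varphi),\qquad m(x)=E[\eta\varphi]/r .$$
The weight $\varphi/r$ has mean 1 and is at most $e^\lambda$, so (a)–(c) apply to it. We show that $m$ is close to $M_r\eta$.

Write $[z]$ for $z$ clipped to $[-1,1]$. Define
$$Z=\sum_iz_i(Y_i),\qquad z_i(b)=E\,[\delta_i(x_i,Y_i')-\delta_i(x_i,b)].$$
By antisymmetry $Ez_i=0$. Also $|z_i|\le1$ and $Ez_i^2\le v_i(x_i)$. Let $Y^i$ be $Y$ with attribute $i$ replaced by $Y_i'$. Since $Y$ and $Y^i$ are exchangeable,
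$$E(\varphi Z)=\frac12\sum_iE\Big(\big(\varphi(Y)-\varphi(Y^i)\big)\,[T(Y^i)-T(Y)]\Big).$$
As a function of $T$, the weight $\varphi$ has derivative $-\beta\psi$, and $\psi$ changes by a factor of at most $e$ over a unit interval. The product inside the $i$th expectation is therefore at least
$$(\beta/e)\,\psi(Y)\min\{(T(Y^i)-T(Y))^2,1\}.$$
For every real $z$, the triangle inequality for the truncated distance gives
$$v_i(x_i)\le4E\min\{(\delta_i(x_i,Y_i')-z)^2,1\}.$$
Conditioning on $Y$, we obtain $E(\varphi Z)\ge\beta V(x)E\psi/(8e)$. Comparison with (a) shows that, when $V(x)\ge L/2$,
$$E\psi/r\lesssim\sqrt{\lambda/L}\,/\beta=\varepsilon .$$

Let $h=1_{\{T<t\}}$. Then $E|\varphi-h|\le2E\psi$. The difference $\nu_{x,r}-h$ has constant sign, so
$$E|\nu_{x,r}-h|=|r-Eh|\le2E\psi.$$
Thus $|M_r\eta(x)-m(x)|\le4E\psi/r$. Finally $\operatorname{Var}V(X)\le L$, so $P(V(X)<L/2)\le4/L\le4\varepsilon$. We conclude that
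$$E|M_r\eta-m|\lesssim\varepsilon. \tag{5}$$

*Step 3: deleting one attribute from the metric.* Keep $x$ fixed, and abbreviate $u_i=u_{i,x_i}(Y_i)$ and $H_i=\{Y_i\in H_i(x_i)\}$. Let $T^{-i}$ be $T$ without its $i$th term, and put
$$m_i(x)=E(\eta\,\varphi[T^{-i}])/r.$$
This does not depend on $x_i$. We compare it with $m(x)$ by removing first the small entries and then the large ones.

For $0\le\theta\le1$, let $\varphi_\theta=\varphi[T-\theta u_i]$ and $\psi_\theta=\varphi_\theta(1-\varphi_\theta)$. The threshold $t$ is a smooth function of $\theta$, by the implicit function theorem. Differentiating, and using $E\varphi_\theta=r$, gives
$$\varphi_\theta'=\beta\psi_\theta(u_i-\bar u_\theta),\qquad \bar u_\theta=E(\psi_\theta u_i)/E\psi_\theta .$$
In particular $|\varphi_\theta'|\le4\varphi_\theta$, so $\varphi_\theta\le e^4\varphi$. A second differentiation gives
$$\varphi_\theta''=\beta^2\psi_\theta(1-2\varphi_\theta)(u_i-\bar u_\theta)^2-\beta\psi_\theta\bar u_\theta'.$$
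The last term has constant sign and $E\varphi_\theta''=0$, so its $L^1$ norm is at most that of the first term. Hence
$$E|\varphi_\theta''|\le2\beta^2E\big(\psi_\theta(u_i-\bar u_\theta)^2\big)\le2\beta^2E(\psi_\theta u_i^2)\lesssim\beta^2E(\varphi u_i^2).$$
Moreover $E(\eta\varphi_0')=\beta E(\psi(\eta-\bar\eta)u_i)$, where $\bar\eta=E(\psi\eta)/E\psi$ is the same for every $i$.

Outside $H_i$, the functions $\varphi_1$ and $\varphi[T^{-i}]$ are the same logistic function of $T^{-i}$ with possibly different thresholds. Their difference has constant sign there, and it has mean zero overall. Since $T^{-i}$ is independent of $Y_i$,
$$E|\varphi_1-\varphi[T^{-i}]|\le2E\big((\varphi_1+\varphi[T^{-i}])1_{H_i}\big)\lesssim E(\varphi1_{H_i})+r\,p_i(x_i).$$

Taylor's formula now yields
$$|m(x)-m_i(x)|\lesssim\beta|A_i|+\beta^2G_i+q_i(x)+p_i(x_i), \tag{6}$$
where
$$A_i=E(\psi(\eta-\bar\eta)u_i)/r,\qquad G_i=E(\varphi u_i^2)/r,\qquad q_i(x)=E(\varphi1_{H_i})/r .$$

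Since $|\psi(\eta-\bar\eta)|\le2\varphi$, estimate (c) gives $\sum\alpha_iA_i\lesssim\sqrt\lambda$ for every unit vector $\alpha$. Thus $\sum A_i^2\lesssim\lambda$. Also $0\le G_i\le4$, and $\sum G_i\lesssim V(x)+\lambda$ by (b) and (4). Averaging over the query gives
$$E\sum_i(\beta^2A_i^2+\beta^4G_i^2)\lesssim\beta^2\lambda+\beta^4L\lesssim\varepsilon^2. \tag{7}$$

*Step 4: locating the salient values.* For a set $I$ of attributes, define
$$T_I(y)=\sum_{i\in I}\delta_i(x_i,y_i),\qquad F_I(y)=P(T_I(Y)\le T_I(y)),\qquad \omega_I=\min\{e^\lambda,1/F_I\}.$$
Since $P(F_I(Y)\le s)\le s$ for all $s\ge 0$, we have $E\omega_I\le1+\lambda$. Also $\omega_I\ge1$.

By independence, $E(\varphi\mid Y_I)/r$ is a nonincreasing function of $T_I$. It is nonnegative and has mean 1, so it is at most $1/F_I$. It is also at most $e^\lambda$, and hence at most $\omega_I$. For every $I$ containing $i$, it follows that
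$$q_i(x)\le q_i^I(x):=E(\omega_I1_{H_i}).$$
The right side depends on the query only through $x_I$, and it depends on neither $r$ nor $\eta$. Applying (b) to the weight $\omega_I/E\omega_I$ gives
$$\sum_{i\in I}q_i^I(x)\lesssim\lambda(V(x)+\lambda).$$

Now choose $I$ uniformly at random among all sets of attributes, and define
$$Q_i(a)=E\big(q_i^{I\cup\{i\}}(X)\mid X_i=a\big).$$
Then $p_i(a)\le Q_i(a)$, because $\omega_I\ge1$. The set $I\cup\{i\}$ has the distribution of $I$ conditioned to contain $i$, so
$$\sum_iEQ_i(X_i)=2E\sum_{i\in I}q_i^I(X)\lesssim\lambda L. \tag{8}$$

For any fixed $I$, the sets $I\cup\{i\}$ and $I^c\cup\{i\}$ share only the attribute $i$. They give two upper bounds on $q_i(X)$ that are independent once $X_i$ is known. Consequently
$$E(q_i(X)^2\mid X_i=a)\le E\big(q_i^{I\cup\{i\}}\mid X_i=a\big)\;E\big(q_i^{I^c\cup\{i\}}\mid X_i=a\big).$$
Take square roots, bound the geometric mean by the arithmetic mean, and average over $I$. The result is
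$$E(q_i(X)^2\mid X_i=a)\le Q_i(a)^2. \tag{9}$$

Declare the value $a$ of attribute $i$ salient if $Q_i(a)>\gamma$, where $\gamma=\varepsilon^2/(\lambda L)$. By (8) and Markov's inequality, this summary has size
$$O(\lambda L/\gamma)=O(\lambda^6/\varepsilon^{14}).$$
By (8) and (9),
$$\sum_iE\big((q_i(X)^2+p_i(X_i)^2)1_{\{X_i\notin S_i\}}\big)\le2\gamma\sum_iEQ_i(X_i)\lesssim\varepsilon^2. \tag{10}$$

*Step 5: conclusion.* Given the summary, the salient attributes are fixed and the others remain independent. The Efron–Stein inequality, together with (6), (7) and (10), gives
$$E(m-E_Sm)^2\le\sum_iE\big((m-m_i)^21_{\{X_i\notin S_i\}}\big)\lesssim\varepsilon^2 .$$
Combining this with (5), and using that $E_S$ is a contraction in $L^1$, proves the theorem. □

### 5.2. The learning curve of the best metric

Theorem 2 shows that no metric does much better than a small summary. Conversely, a metric can realize any summary by looking for exact matches. We record the converse in a form that will be used twice.

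Suppose that each $\delta_i$ is a pseudometric. Its values then fall into *groups* at mutual distance zero. A *cell* is a product of groups, one for each attribute. Let $B(\delta)$ be the least error of a classifier that sees only the cell.

**Lemma 1.** *Suppose that each attribute has a default group, possibly empty, and that the expected number of attributes outside their default groups is at most $K$. If $k\ge\varepsilon^{-2}$ and $n\ge(k/\varepsilon)(dN+1)^{K/\varepsilon}$, then*
$$\operatorname{err}(\delta,n,k)\le B(\delta)+3\varepsilon.$$

**Proof.** Except with probability $\varepsilon$, the query has at most $K/\varepsilon$ attributes outside their default groups. There are at most $(dN+1)^{K/\varepsilon}$ such cells. By exchangeability of the query and the stored examples, the probability that the query lies in a given cell and that this cell contains fewer than $k$ stored examples is at most $k/(n+1)$. These events contribute at most another $\varepsilon$.

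Otherwise the neighbors are $k$ independent examples from the query's cell. If the mean label of the cell is $z$, Hoeffding's inequality bounds the excess error there by $|z|e^{-kz^2/2}\le k^{-1/2}\le\varepsilon$. □

**Theorem 3.** *There is an absolute constant $C$ with the following property. For $0<\varepsilon\le1/3$, let*
$$K(n,k,\varepsilon)=C\,k^7\varepsilon^{-14}\ln^6(n/\varepsilon).$$
*For every concept,*
$$\inf_\delta\operatorname{err}(\delta,n,k)\ \ge\ B^*\big(K(n,k,\varepsilon)\big)-2\varepsilon ,$$
*where the infimum is over all additive metrics. If $k\ge\varepsilon^{-2}$ and $n\ge k/\varepsilon$, then also*
$$\inf_\delta\operatorname{err}(\delta,n,k)\ \le\ B^*\!\left(\frac{\varepsilon\ln(\varepsilon n/k)}{\ln(dN+1)}\right)+3\varepsilon .$$

**Proof.** The upper bound is Lemma 1, applied to the metric that counts mismatches between summaries.

For the lower bound, fix $\delta$ and a query $x$. Give each stored example the quantile of its distance from $x$, randomized within ties. These quantiles are independent and uniform on $[0,1]$. Let $\rho$ be the $(k+1)$st smallest, with $\rho=1$ if $k=n$. The distribution of $\rho$ does not depend on $x$.

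Given $\rho$, the labels of the $k$ nearest examples, taken in random order, are independent with mean $M_\rho\eta(x)$. The expected prediction is therefore
$$\pi(x)=E_\rho\,\Gamma(M_\rho\eta(x)), \tag{11}$$
where $\Gamma(z)$ is the expected majority of $k$ independent signs of mean $z$. This function satisfies
$$0\le\Gamma'(z)=k\binom{k-1}{(k-1)/2}\Big(\frac{1-z^2}{4}\Big)^{(k-1)/2}\le\sqrt k .$$

Apply Theorem 2 with $\lambda=\ln(n/\varepsilon)$ and accuracy $\varepsilon/\sqrt k$. The resulting summary $S$ has size at most $K(n,k,\varepsilon)$. Since $P(\rho<\varepsilon/n)\le\varepsilon$, the function $\pi$ is within $3\varepsilon$ in $L^1$ of $E_\rho\Gamma(E_SM_\rho\eta)$. The latter is a function of the summary with values in $[-1,1]$. Hence
$$\operatorname{err}(\delta,n,k)=\frac{1-E(\eta\pi)}2\ge B(S)-\frac{3\varepsilon}2. \qquad\square$$

For fixed accuracy and vote size, this characterizes learning from a memory that is quasi-polynomial in $dN$. Up to an arbitrarily small additive loss, an error rate is attainable by some additive metric exactly when it is attainable from a summary of size polylogarithmic in $dN$.

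For example, consider the majority of $d$ fair bits, with $d$ odd. A summary of size $K$ reveals at most $2K$ bits, so $B^*(K)\to1/2$ when $K=o(d)$. For fixed $k$, every additive metric therefore has error $1/2-o(1)$ as long as $\ln n=o(d^{1/6})$. No transform of the individual attributes makes this linearly separable concept easy.

### 5.3. Learning with any metric implies value difference learning

It remains to find a good summary without searching for it. The relevant measure of the difference between two values, for a real function $g$, is
$$\Delta_i^g(a,b)=E|g(a,X_{-i})-g(b,X_{-i})|.$$
The next lemma says that merging values that are close in this sense costs little against any small summary. The cost is proportional to the size of the summary rather than to $d$.

**Lemma 2.** *Partition the values of each attribute into groups of $\Delta_i^g$-diameter at most $\sigma$, and let $P$ be conditional expectation given the cell. If $c$ takes values in $[-1,1]$ and is a function of a summary of size at most $K$, then*
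$$|E(g\,(c-Pc))|\le2K\sigma .$$

**Proof.** Let $P_i$ average attribute $i$ within its group, and put $c_i=P_1\cdots P_{i-1}c$. Then $c-Pc=\sum_i(c_i-P_ic_i)$. Let $X^i$ be $X$ with attribute $i$ redrawn within its group. By exchangeability,
$$E(g\,(c_i-P_ic_i))=\tfrac12E\big((g(X)-g(X^i))(c_i(X)-c_i(X^i))\big).$$
The second factor is at most 2 in absolute value. It vanishes unless the old or the new value of attribute $i$ is salient, an event of probability at most $2\mu_i(S_i)$. Given these two values, the first factor has expected absolute value at most $\sigma$. The $i$th term is thus at most $2\mu_i(S_i)\sigma$ in absolute value. Sum over $i$. □

**Theorem 4.** *Given $n$, $k$ and $0<\varepsilon\le1/3$, put*
$$K=K(n,k,\varepsilon),\qquad\tau=\varepsilon/K,\qquad D=\lceil K/\varepsilon^2\rceil.$$
*Let $k'\ge\varepsilon^{-2}$ be odd, and let*
$$n'\ge(k'/\varepsilon)(dN+1)^{D/(\varepsilon\tau^2)}.$$
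*The inequality*
$$\operatorname{err}(\delta^*,n',k')\le\inf_\delta\operatorname{err}(\delta,n,k)+8\varepsilon$$
*holds in each of the following cases:*

*(i) the concept is ordered, and $\delta^*$ is thresholded MVDM;*

*(ii) the concept is arbitrary, and $\delta^*$ is the contextual metric of order $D$.*

The exponent $D/(\varepsilon\tau^2)$ is bounded by a polynomial in $k$, $\ln n$ and $1/\varepsilon$. For fixed $k$ and $\varepsilon$, therefore, whatever some additive metric learns from quasi-polynomially many examples, $\delta^*$ also learns from quasi-polynomially many.

**Proof.** By Theorem 3 there is a classifier $c$, depending only on a summary $S$ of size at most $K$, whose error is at most $\inf_\delta\operatorname{err}(\delta,n,k)+2\varepsilon$. Let $P$ be conditional expectation given the cell of $\delta^*$. Since $Pc$ is a function of the cell with values in $[-1,1]$,
$$B(\delta^*)\le\frac{1-E(\eta Pc)}2=\frac{1-E(\eta c)}2+\frac{E(\eta(c-Pc))}2.$$
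By Lemma 1, it suffices to verify two facts:

- $E(\eta(c-Pc))\le6\varepsilon$;
- the expected number of attributes outside their default groups is at most $D/\tau^2$.

(i) Take the values with $|t_i(a)-E\eta|\le\tau$ as the default group. By (2), every group has $\Delta_i^\eta$-diameter at most $2\tau$. Lemma 2 gives the first fact, with $4\varepsilon$ in place of $6\varepsilon$. Orthogonality gives
$$\sum_iE(t_i(X_i)-E\eta)^2=\sum_iE\eta_{\{i\}}^2\le1,$$
and Markov's inequality gives the second fact.

(ii) Take the blanked values as the default group, and let $g=\sum_{|J|\le D}\eta_J$. Then $\Delta_i^g(a,b)\le s_i(a)+s_i(b)$, so every group has diameter at most $2\tau$. Lemma 2 gives $|E(g(c-Pc))|\le4\varepsilon$.

To treat $\eta-g$, observe that $E\operatorname{Var}_ic\le4\mu_i(S_i)$. By (1), the part $c^{>D}=\sum_{|J|>D}c_J$ satisfies
$$\|c^{>D}\|_2^2\le4K/D\le4\varepsilon^2.$$
The orthogonal projection $P$ commutes with averaging over any attribute, and hence with $c\mapsto c^{>D}$. Therefore
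$$|E((\eta-g)(c-Pc))|=|E(\eta\,(c^{>D}-Pc^{>D}))|\le2\varepsilon.$$
This proves the first fact. The second follows from Markov's inequality and
$$\sum_iEs_i(X_i)^2\le\sum_{|J|\le D}|J|\,E\eta_J^2\le D. \qquad\square$$

Exact statistics are not essential. In case (i), suppose that $E\eta$ and the $t_i(a)$ are estimated to within $\tau/4$. The groups then have diameter at most $3\tau$, and the expected number of attributes outside their default groups is at most $4/\tau^2$. Values of probability $O(1/(dN))$ need no estimate: placing each in a group of its own adds only $O(1)$ to that expectation. Thus a separate sample of size polynomial in $dN/\tau$ suffices, with a change in the constants.

### 5.4. The loss cannot be made polynomial

We finally ask whether a cleverer use of the naive Bayes statistics could match the best metric with only polynomially more memory. On binary attributes an additive pseudometric is a weighted Hamming distance, so this is a question about attribute weights. The answer is no.

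**Theorem 5.** *Fix $0<\varepsilon\le1/20$. For arbitrarily large $n$ there is a family of monotone concepts on*
$$d=\Theta\big(\varepsilon^2(\ln n/\ln\ln n)^2\big)$$
*fair bits, all with the same statistics $t_i(a)$, such that:*

*(i) each member has $\operatorname{err}(\delta,n,1)\le3\varepsilon$ for some weighted Hamming distance $\delta$;*

*(ii) whenever $1+\ln n'\le d/(200k)$, every weighted Hamming distance has $\operatorname{err}(\delta,n',k)\ge1/5$ on some member.*

**Proof.** Let $f$ be the tribes function [2], the disjunction of $2^w$ disjoint conjunctions of $w$ bits each, with values $\pm1$. It has $j=w2^w$ variables and satisfies $|Ef|\le1/2$. Each variable, coded as $\pm1$, has the same correlation $\alpha\le2^{1-w}$ with $f$.

Let $h$ be the majority of $j'$ further bits, where $j'$ is the largest odd integer not exceeding $\varepsilon^24^w/16$. Each of these bits has correlation $\alpha'\ge1/(2\sqrt{j'})$ with $h$. Put
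$$\theta=\frac{\alpha}{\alpha+\alpha'}\le\varepsilon,\qquad\eta=(1-\theta)f+\theta h.$$
All $d=j+j'$ bits have the same correlation with $\eta$. The family consists of $\eta$ with its attributes permuted in every possible way. Take $n=\lceil2^j/\varepsilon\rceil$, and let $w$ be large.

For (i), count mismatches on the variables of $f$ only. The query has an exact match except with probability $e^{-1/\varepsilon}\le\varepsilon$. Each of the two labels involved differs from $f$ with probability at most $\varepsilon$.

For (ii), fix the weights. Then $\nu_{x,r}(y)/r=\kappa(x\oplus y)$, where $\kappa$ is a coordinatewise nonincreasing density bounded by $1/r$. Thus $M_r$ multiplies the Fourier coefficient $\hat\eta(J)$ by $\hat\kappa(J)$. Monotonicity gives $|\hat\kappa(J)|\le|\hat\kappa(\{i\})|$ for every $i\in J$. The level-one inequality [17], which also follows from (3), gives
$$\sum_i\hat\kappa(\{i\})^2\le2\ln(1/r).$$
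A random permutation sends any chosen element of $J$ to a uniform position. On average over the family, therefore,
$$\|M_r\eta-E\eta\|_2^2\le2\ln(1/r)/d .$$

The variable $\rho$ in (11) is at least the minimum of $n'$ uniform variables, so $E\ln(1/\rho)\le1+\ln n'$. The average $L^1$ distance from $\pi$ to the constant $\Gamma(E\eta)$ is consequently at most
$$\sqrt{2k(1+\ln n')/d}\le1/10.$$
Since $|E\eta|\le1/2$, the average error is at least $(1-1/2-1/10)/2=1/5$. □

## 6. Summary of related research

Value difference metrics originate in [21] and [8]. Their interpretation as a transform, their representational power, and their treatment of exactly irrelevant attributes are due to Kasif et al. [13]. The same transform is now widely used under the name of target encoding; see [18] for an empirical comparison and [12] for recent theory on sparsely observed values. Wettschereck, Aha and Mohri [23] survey methods of feature weighting.

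Langley and Iba [16] analyzed the effect of irrelevant attributes on unweighted nearest-neighbor learning of conjunctions. General convergence rates are known for a given metric [6], for gradient-based attribute weights [15], and for a given feature transformation [20]. These results bound the error of a particular rule. We know of no earlier result that bounds, for each concept and independently of dimension, what all additive metrics can achieve, or that proves an explicit metric competitive with all of them. Some restriction on the metric is needed for this question to have content. An unrestricted metric can encode the target itself, as in the canonical distortion measure of Baxter [1].

The tendency of a few central points to be the neighbors of most queries is known as hubness [19], and it is the mechanism behind Theorem 1. Discarding small class differences is familiar from nearest shrunken centroids [22].

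Our summaries are a special case of the pseudo-juntas of Hatami [11]. His theorem, like that of Friedgut [10], applies to all functions of small total influence, with bounds that are at least exponential in the influence. Theorem 2 obtains a polynomial bound from the particular structure of neighborhoods. Its proof borrows the truncated variance of Esseen [9], the method of exchangeable pairs, and the strategy of combining smoothing with anti-concentration, as in [7].

Theorem 4 has an analogue for decision trees. Blanc, Lange and Tan [4] showed that first-order splitting criteria compete with the best tree on monotone targets, and higher-order criteria were developed in [3]. The use of first-order effects for monotone functions, and of low-order effects for general ones, comes from that tradition [17]. Theorem 2 is what makes such a comparison possible for metrics.

## 7. Conclusion

We have determined, on a quasi-polynomial scale, what learning an additive metric can contribute to memory-based classification with independent attributes. Its contribution is to decide which values may be ignored. For ordered concepts the statistics of naive Bayes suffice for that decision, provided that small differences are set to zero. For general concepts, statistics of polylogarithmic order suffice.

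Several questions remain. We have not optimized the exponents. The power of $\lambda$ in Theorem 2 is at least 1, since a neighborhood can match on the order of $\lambda$ fair bits exactly, and we do not know whether that is the truth. The bounds also weaken as $k$ grows, because a large vote can amplify small differences between neighborhood averages.

Finally, independence cannot simply be omitted. Suppose that the attributes are independent signs given the class, with means $\pm d^{-1/8}$ according to the class. Then Hamming distance recognizes the class from a few stored examples, although every summary of bounded size is nearly useless. It would be interesting to know whether, for mixtures of product distributions, a small summary together with one additive score per component accounts for everything a metric can see.

## References

[1] J. Baxter, The canonical distortion measure for vector quantization and function approximation, in: Proc. 14th International Conf. on Machine Learning, 1997.

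[2] M. Ben-Or, N. Linial, Collective coin flipping, robust voting schemes and minima of Banzhaf values, in: Proc. 26th Symposium on Foundations of Computer Science, 1985, pp. 408–416.

[3] G. Blanc, N. Gupta, J. Lange, L.-Y. Tan, Universal guarantees for decision tree induction via a higher-order splitting criterion, in: Advances in Neural Information Processing Systems 33, 2020.

[4] G. Blanc, J. Lange, L.-Y. Tan, Provable guarantees for decision tree induction: the agnostic setting, in: Proc. 37th International Conf. on Machine Learning, 2020.

[5] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[6] K. Chaudhuri, S. Dasgupta, Rates of convergence for nearest neighbor classification, in: Advances in Neural Information Processing Systems 27, 2014.

[7] V. Chernozhukov, D. Chetverikov, K. Kato, Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors, Annals of Statistics 41 (2013) 2786–2819.

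[8] S. Cost, S. Salzberg, A weighted nearest neighbor algorithm for learning with symbolic features, Machine Learning 10 (1993) 57–78.

[9] C.G. Esseen, On the concentration function of a sum of independent random variables, Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 9 (1968) 290–308.

[10] E. Friedgut, Boolean functions with low average sensitivity depend on few coordinates, Combinatorica 18 (1998) 27–35.

[11] H. Hatami, A structure theorem for Boolean functions with small total influences, Annals of Mathematics 176 (2012) 509–533.

[12] D.G. Hernández, When is simple target encoding optimal? Moment exactness for sparse categorical features, and the limits of estimating their information, arXiv:2611.37578, 2026.

[13] S. Kasif, S. Salzberg, D. Waltz, J. Rachlin, D.W. Aha, A probabilistic framework for memory-based reasoning, Artificial Intelligence 104 (1998) 287–311.

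[14] P. Klein, N.E. Young, On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms, SIAM Journal on Computing 44 (2015) 1154–1172.

[15] S. Kpotufe, A. Boularias, T. Schultz, K. Kim, Gradients weights improve regression and classification, Journal of Machine Learning Research 17 (2016).

[16] P. Langley, W. Iba, Average-case analysis of a nearest neighbor algorithm, in: Proc. 13th International Joint Conf. on Artificial Intelligence, 1993, pp. 889–894.

[17] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

[18] F. Pargent, F. Pfisterer, J. Thomas, B. Bischl, Regularized target encoding outperforms traditional methods in supervised machine learning with high cardinality features, arXiv:2104.00629, 2021.

[19] M. Radovanović, A. Nanopoulos, M. Ivanović, Hubs in space: popular nearest neighbors in high-dimensional data, Journal of Machine Learning Research 11 (2010) 2487–2531.

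[20] L. Rimanic, C. Renggli, B. Li, C. Zhang, On convergence of nearest neighbor classifiers over feature transformations, arXiv:2010.07765, 2020.

[21] C. Stanfill, D. Waltz, Toward memory-based reasoning, Communications of the ACM 29 (12) (1986) 1213–1228.

[22] R. Tibshirani, T. Hastie, B. Narasimhan, G. Chu, Diagnosis of multiple cancer types by shrunken centroids of gene expression, Proceedings of the National Academy of Sciences 99 (2002) 6567–6572.

[23] D. Wettschereck, D.W. Aha, T. Mohri, A review and empirical evaluation of feature weighting methods for a class of lazy learning algorithms, Artificial Intelligence Review 11 (1997) 273–314.
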